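\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\wal}{wal}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\av}{av}

\begin{document}

\begin{frontmatter}

\title{Walsh functions, random digital nets, and prescribed covariance: the exact range of negative covariance for $2^m$ points}
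\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the possible Walsh gain coefficients of a sampling scheme with $n=2^m$ points in $[0,1)^s$ that does no worse than Monte Carlo for every square-integrable function. Numbers $G_{\bl}\in[0,1]$, $\bl\neq\bz$, occur if and only if $\sum(1-G_{\bl})\leq n-1$, and in that case they occur for a randomized digital net. In particular, any $n-1$ nonconstant Walsh functions can be integrated without error while all the others keep exactly their Monte Carlo variance. The same holds in every prime base for sets and coefficients that are invariant under digitwise scalar multiplication. We first show that the condition is necessary, even for nonlinear estimators, as long as the nodes are nonadaptive. We then build the dual net one vector at a time, drawing each vector from the stationary distribution of a Markov chain. This gives exact minimax errors among these estimators under decay conditions on the Walsh coefficients, and the exact parameters for which a random $(t,m,s)$-net in a prime base can be never worse than Monte Carlo. The nets that remove a given set of Walsh functions can be sampled in expected polynomial time.
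\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{History of the Problem}

A randomized quasi-Monte Carlo method approximates
\[
I(f)=\int_{[0,1)^s}f(\bx)\,d\bx
\]
by the average of $f$ over $n$ points that are uniformly distributed but dependent. The dependence is chosen so that certain functions are integrated without error. The usual price is that other functions are integrated less accurately than by Monte Carlo (MC). Both effects are recorded by the gain coefficients: $G_{\bl}$ is the variance of the method on the Walsh function $\wal_{\bl}$, divided by the MC variance.

Owen~\cite{Owen97} proved that the gain coefficients of a scrambled $(0,m,s)$-net are at most $e$. For scrambled digital nets with $t>0$ they can be much larger~\cite{PanOwen,GodaSuzuki}. Lemieux~\cite{Lemieux} used the covariance between two of the points to study when nothing is lost against MC. Wiart, Lemieux and Dong~\cite{WLD} showed that scrambled $(0,m,s)$-nets lose nothing on bounded quasi-monotone functions. Wiart and Wong~\cite{WW} computed the Walsh decomposition of the joint probability density function (pdf) of two points of such a net. They deduced that nothing is lost on functions whose Walsh spectrum follows a particular geometric law. In these results the points are given and the integrand is restricted.

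We study the inverse problem. Call a method \emph{safe} if it does no worse than MC for every $f\in L^2([0,1)^s)$. Which Walsh decompositions can the joint pdf of a safe method have?

Stratified sampling with strata of equal volume is safe~\cite{Haber,HeOwen}, and it can integrate a \emph{group} of Walsh functions exactly. But the sets that matter in several dimensions, such as main effects or hyperbolic crosses, are not groups. A shifted digital net with uniformly random generating matrices is also safe, with all gains equal to $1$. In base $2$, conditioning this net to be exact for $j<n$ given functions yields the bound $G_{\bl}\leq n/(n-j)$. Safety is lost already for $j=2$, where the product of the two functions has gain $n/(n-1)$. The recent analysis of Haar thinning in~\cite{EJJ} likewise carries a factor $1+O(\varepsilon)$ on the high-order part of the integrand.

The inverse problem is known in statistical physics as realizability. Nonnegativity of the pair density and of all variances is necessary there, but in general not sufficient~\cite{KLS}. The sufficient condition of Kuna, Lebowitz and Speer~\cite[Theorem 3.1]{KLS} keeps the analogue of every gain within $1/e$ of $1$, and so excludes exact integration. In computer graphics, Heck, Schl\"omer and Deussen~\cite{HSD} used the two necessary conditions to bound the zero region of a step-shaped Fourier spectrum, and approximated such spectra numerically.

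Our main result, Theorem~\ref{thm:main}, says that for safe methods and Walsh functions the two necessary conditions are also sufficient. For $n=2^m$ and any dimension $s$, numbers $G_{\bl}\in[0,1]$ are the gains of a safe method if and only if
\begin{equation}\label{eq:budget}
\sum_{\bl\neq\bz}(1-G_{\bl})\leq n-1,
\end{equation}
and a randomized digital net always suffices. For example, given \emph{any} set $S$ of at most $n$ indices that contains $\bz$, there is a randomized digital net with
\begin{equation}\label{eq:step}
\var(\hat I_n(f))=\frac1n\sum_{\bl\notin S}|\hat f(\bl)|^2\qquad\text{for all }f\in L^2([0,1)^s).
\end{equation}
This is the variance of MC with the functions indexed by $S$ as control variates and with their optimal coefficients known in advance. Here it is attained by a plain average. In a prime base $b>2$ the same statements hold for $n=b^m$, provided that $G$ and $S$ are invariant under digitwise scalar multiplication. For averages, the necessity of \eqref{eq:budget} is elementary. Its sufficiency is, to our knowledge, new.

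Section~\ref{sec:necessary} proves that \eqref{eq:budget} is necessary for all safe estimators with nonadaptive nodes, including weighted and nonlinear ones. Section~\ref{sec:construction} contains the construction, which also allows some gains above $1$. In Section~\ref{sec:decay} we compute exact minimax errors and decide which $(t,m,s)$-nets can be safe. Section~\ref{sec:sampling} gives a polynomial-time sampler for \eqref{eq:step}.

\subsection{The Use of Markov Chains}

We describe the idea in base $2$, for $|S|=n$. The gain $G_{\bl}$ of a randomized digital net is $n$ times the probability that $\bl$ lies in the dual net. So we need a random subspace of codimension $m$ that meets $S$ only in $\bz$ and contains every index outside $S$ with probability exactly $1/n$.

Suppose we decide to put a vector $v\notin S$ into the dual net. Its gain rises from $1$ to $n$. The other vectors of $v+S$ can then no longer lie in the dual net, so their gains fall from $1$ to $0$. If $v+S$ overlaps $S$, we exclude further vectors until exactly $n-1$ gains have fallen. The decision thus moves $n-1$ units of gain from other vectors to $v$.

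These transfers define a Markov chain. If $v$ is drawn from its stationary distribution, then every vector receives on average exactly what it gives up. After passing to the quotient by $v$ we face the same problem in a space of smaller dimension, and we repeat the step. No estimate enters the argument, which is why it reaches the boundary of \eqref{eq:budget}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $b$ is a prime, $m,s\geq1$, and $\N=\{0,1,2,\dots\}$. We take $n=b^m$, except in Section~\ref{sec:necessary}, where $n\geq2$ is arbitrary. Functions are complex valued, $\sigma^2(f)=I(|f-I(f)|^2)$, and $x_+=\max(x,0)$.

A \emph{sampling scheme} is a family of random points $\bU_1,\dots,\bU_n$, each uniform on $[0,1)^s$. Its estimator is $\hat I_n(f)=n^{-1}\sum_if(\bU_i)$. If $(I,J)$ is an independent uniformly chosen pair of distinct indices, then, as in~\cite{Lemieux},
\begin{equation}\label{eq:cov}
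\var(\hat I_n(f))=\frac{\sigma^2(f)}{n}+\frac{n-1}{n}\cov(f(\bU_I),f(\bU_J)).
\end{equation}
The first term is the MC variance. A scheme is therefore safe exactly when the covariance is nonpositive for every $f\in L^2([0,1)^s)$.

\subsection{Walsh Functions}

We regard $\N^s$ as a vector space over $\F_b$, with addition and scalar multiplication performed on base $b$ digits. Write $l_j=\sum_{i\geq0}\lambda_{j,i}b^i$ and $x_j=\sum_{i\geq0}\xi_{j,i}b^{-i-1}$, using the finite expansion when there is one. We set
\[
\bl\cdot\bx=\sum_{j,i}\lambda_{j,i}\xi_{j,i}\in\F_b,\qquad \wal_{\bl}(\bx)=e^{2\pi\mathrm i(\bl\cdot\bx)/b}.
\]
The functions $\wal_{\bl}$ form an orthonormal basis of $L^2([0,1)^s)$, and $\hat f(\bl)$ denotes the coefficient of $f$ at $\bl$. Those with $l_j<b^{k_j}$ for all $j$ span the same space as the indicators of the elementary intervals $\prod_j[a_jb^{-k_j},(a_j+1)b^{-k_j})$; see~\cite[Appendix A]{DP}. We call a finite linear combination of Walsh functions a \emph{step function}. We write $|\bl|$ for the total number of digits of $l_1,\dots,l_s$, where $0$ has no digits.

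\begin{definition}
Let $V$ be a vector space over $\F_b$, and let $\gen v$ denote the span of $v\in V$. A \emph{line} is a set $\gen v\setminus\{0\}$ with $v\neq0$. A \emph{cone} is a union of $\{0\}$ and finitely many lines.
\end{definition}

A line has $b-1$ elements, so the size of a cone is congruent to $1$ modulo $b-1$, as is $b^m$. In base $2$, every finite set containing $0$ is a cone, and every function is constant on lines.

\subsection{Randomized Digital Nets}

We combine the generating matrices of a digital net, which may have infinitely many rows, into one linear map $C\colon\N^s\to\F_b^m$. Its kernel is the \emph{dual net}.

\begin{definition}
Let $C\colon\N^s\to\F_b^m$ be a random linear map, and let $\Delta$ be uniform on $[0,1)^s$ and independent of $C$. The \emph{randomized digital net} defined by $C$ consists of the $n$ points $\bU_a$, $a\in\F_b^m$, whose digits are determined by
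\[
\bl\cdot\bU_a=a\cdot C\bl+\bl\cdot\Delta\qquad\text{for all }\bl\in\N^s.
\]
\end{definition}

The digits of each $\bU_a$ are independent and uniform. In particular, they almost surely do not end in a string of $b-1$, and the points form a sampling scheme.

\subsection{Gain Coefficients and the Joint PDF}

For a sampling scheme and $\bl\neq\bz$, put
\[
G_{\bl}=n\var(\hat I_n(\wal_{\bl})),\qquad
\hat\psi(\bl)=\E\big[\wal_{\bl}(\bU_I)\overline{\wal_{\bl}(\bU_J)}\big].
\]
By \eqref{eq:cov}, these are related by $G_{\bl}=1+(n-1)\hat\psi(\bl)$. The next lemma is standard.

\begin{lemma}\label{lem:net}
A randomized digital net satisfies $G_{\bl}=n\PP(C\bl=0)$ and
\begin{equation}\label{eq:var}
\var(\hat I_n(f))=\frac1n\sum_{\bl\neq\bz}G_{\bl}|\hat f(\bl)|^2\qquad\text{for all }f\in L^2([0,1)^s).
\end{equation}
If $\sum_{\bl\neq\bz}|\hat\psi(\bl)|<\infty$, then $(\bU_I,\bU_J)$ has the joint pdf
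\begin{equation}\label{eq:pdf}
\psi(\bx,\by)=1+\sum_{\bl\neq\bz}\hat\psi(\bl)\wal_{\bl}(\bx)\overline{\wal_{\bl}(\by)}.
\end{equation}
\end{lemma}

\begin{proof}
Summing over $a$ gives $\hat I_n(\wal_{\bl})=1_{\{C\bl=0\}}\wal_{\bl}(\Delta)$. These random variables are orthogonal, which proves the formula for $G_{\bl}$, and \eqref{eq:var} for step functions. Since $\E|\hat I_n(f)|^2\leq\|f\|_2^2$, the identity extends to $L^2$.

Because of the shift, $\E[\wal_{\bl}(\bU_I)\overline{\wal_{\bl'}(\bU_J)}]=0$ for $\bl\neq\bl'$. Also $\hat\psi(-\bl)=\hat\psi(\bl)$. Hence the law of the pair and the uniformly convergent series \eqref{eq:pdf} have the same Walsh coefficients. They therefore agree on all elementary intervals of $[0,1)^{2s}$, and so as measures.
\end{proof}

\section{Constraints on the Walsh Decomposition}\label{sec:necessary}

The first constraint expresses the nonnegativity of the joint law near the diagonal. It is the Walsh counterpart of the bound in~\cite{HSD}.

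\begin{lemma}\label{lem:trace}
Let $\bx_1,\dots,\bx_n$ be any random points in $[0,1)^s$, and put $G_{\bl}=n^{-1}\E|\sum_i\wal_{\bl}(\bx_i)|^2$. Then every finite subspace $W\subseteq\N^s$ satisfies
\[
\sum_{\bz\neq\bl\in W}(1-G_{\bl})\leq n-1.
\]
\end{lemma}

\begin{proof}
The character sum $\sum_{\bl\in W}\wal_{\bl}(\bx_i)\overline{\wal_{\bl}(\bx_j)}$ equals $0$ or $|W|$, and it equals $|W|$ when $i=j$. Summing over $i$ and $j$ gives $\sum_{\bl\in W}G_{\bl}\geq|W|$. The claim follows because $G_{\bz}=n$.
\end{proof}

One might hope to escape this bound through unequal weights, fitted control variates or medians. The following definition covers all of these.

\begin{definition}
A \emph{nonadaptive estimator} with $n$ nodes has the form
\[
A(f)=\Phi\big(\omega,f(\bx_1(\omega)),\dots,f(\bx_n(\omega))\big),
\]
where $\omega$ ranges over a probability space, and $\Phi$ and the nodes $\bx_i$ are measurable maps that do not depend on $f$. It is \emph{safe} if $\E|A(f)-I(f)|^2\leq\sigma^2(f)/n$ for every square-integrable Borel function $f$. Its gain coefficients are $G_{\bl}=n\E|A(\wal_{\bl})|^2$, $\bl\neq\bz$.
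\end{definition}

The next proof reduces the question to the admissibility of the sample mean. Its second half is the classical stepwise Bayes argument; see, for instance,~\cite{MGV}.

\begin{proposition}\label{prop:mean}
Let $A$ be a safe nonadaptive estimator with $n$ nodes. For every step function $f$, we have $A(f)=n^{-1}\sum_if(\bx_i)$ almost surely. The gain coefficients of $A$ lie in $[0,1]$ and satisfy \eqref{eq:budget}.
\end{proposition}

\begin{proof}
For $y\in\C^n$ put $\av(y)=n^{-1}\sum_iy_i$. Let $c(i)$ be the least $j$ with $\bx_j=\bx_i$, and put $\Psi(y)=\Phi(\omega,y_{c(1)},\dots,y_{c(n)})$.

Let $p$ be a probability distribution on a finite subset of $\C$, with mean $\mu_p$ and variance $\sigma_p^2$. Let $f_k$ take independent values with law $p$ on the elementary cubes of side $b^{-k}$, independently of $\omega$. Then $\E\sigma^2(f_k)\leq\sigma_p^2$ and $\E|I(f_k)-\mu_p|^2\to0$. Safety therefore gives
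\[
\limsup_{k\to\infty}\E|A(f_k)-\mu_p|^2\leq\sigma_p^2/n.
\]
Let $Y=(Y_1,\dots,Y_n)$ be an independent sample from $p$. Then $A(f_k)$ has the law of $\Phi(\omega,Y_{c_k(1)},\dots,Y_{c_k(n)})$, where $c_k(i)$ is the least $j$ such that $\bx_j$ and $\bx_i$ lie in the same cube. For each $\omega$ we have $c_k=c$ when $k$ is large. By Fatou's lemma,
\begin{equation}\label{eq:risk}
\E|\Psi(Y)-\mu_p|^2\leq\sigma_p^2/n=\E|\av(Y)-\mu_p|^2.
\end{equation}
In particular, $\E|\Psi(y)|^2<\infty$ for every $y$.

We show that $\Psi(y)=\av(y)$ almost surely, by induction on the number $r$ of distinct entries of $y$. For $r=1$, use \eqref{eq:risk} with a point mass. For $r\geq2$, fix $r$ distinct values and let $p=(p_1,\dots,p_r)$ be supported on them. By the induction hypothesis, samples that miss one of the values contribute equally to both sides of \eqref{eq:risk}. Hence
\[
\sum_y p_1^{n_1(y)}\cdots p_r^{n_r(y)}\Big(\E|\Psi(y)-\mu_p|^2-|\av(y)-\mu_p|^2\Big)\leq0,
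\]
where $n_j(y)$ counts the entries equal to the $j$th value, and the sum runs over the samples with all $n_j(y)\geq1$.

Divide by $p_1\cdots p_r$ and integrate over the simplex. The weight of each $y$ becomes a positive multiple $\gamma_y$ of a Dirichlet density under which $\mu_p$ has mean $\av(y)$. The bracket is a real affine function of $\mu_p$, so we obtain $\sum_y\gamma_y\E|\Psi(y)-\av(y)|^2\leq0$. This completes the induction.

If $f$ is a step function, then $y=(f(\bx_i))_i$ takes finitely many values and $A(f)=\Psi(y)$. This proves the first assertion. Safety gives $G_{\bl}\leq1$. Now \eqref{eq:budget} follows from Lemma~\ref{lem:trace} by letting $W$ increase to $\N^s$.
\end{proof}

\section{Prescribing the Walsh Decomposition of the Joint PDF}\label{sec:construction}

We begin with a single step of the construction. In the following lemma, $v$ is the vector that will enter the dual net, and $T$ is the set of vectors whose membership is thereby decided. The vector $u$ is used only for gains above $1$, and plays no role when $j=n$.

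\begin{lemma}\label{lem:chain}
Let $V$ be a finite vector space over $\F_b$ with $|V|\geq bn$. Let $S\subseteq V$ be a cone with $j\leq n$ elements, and let $u\in V\setminus S$. There are a random vector $v\in V\setminus S$ and a random cone $T\subseteq V$ such that
\[
S\subseteq T,\qquad T+\gen v=T,\qquad |T|=bj,
\]
and, for every $l\in V\setminus S$,
\begin{equation}\label{eq:balance}
n\,\PP(l\in\gen v)=\PP(l\in T)+(n-j)1_{\gen u}(l).
\end{equation}
\end{lemma}

\begin{proof}
Fix $v\in V\setminus S$. The image of $S$ in $V/\gen v$ is a cone with at most $j$ elements, and $V/\gen v$ has at least $j$ elements. Add new lines to this image, uniformly at random, until it has exactly $j$ elements. This is possible because the sizes of all cones are congruent modulo $b-1$. Let $T_v$ be the preimage of the result in $V$. Then $T_v$ is a cone, $S\subseteq T_v$, $T_v+\gen v=T_v$, and $|T_v\setminus S|=(b-1)j$.

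For $v,l\in V\setminus S$ define
\begin{equation}\label{eq:Q}
Q(v,l)=\frac{\PP(l\in T_v)+(n-j)1_{\gen u}(l)}{(b-1)n}.
\end{equation}
The line of $u$ is disjoint from $S$. So the numerators in each row add up to $(b-1)j+(b-1)(n-j)$, and $Q$ is a stochastic matrix. Let $\pi$ be a stationary distribution of $Q$. Every row of $Q$ is constant on lines, and hence so is $\pi=\pi Q$.

Draw $v$ from $\pi$, and then draw $T=T_v$. For $l\in V\setminus S$,
\[
n\,\PP(l\in\gen v)=(b-1)n\,\pi(l)=(b-1)n\sum_{v'}\pi(v')Q(v',l).
\]
By \eqref{eq:Q}, the last expression is the right side of \eqref{eq:balance}.
\end{proof}

\begin{proposition}\label{prop:cone}
Let $V$ be a vector space over $\F_b$ of finite or countable dimension, and let $S\subseteq V$ be a cone with at most $n=b^m$ elements. There is a random linear map $C\colon V\to\F_b^m$ such that
\begin{equation}\label{eq:target}
\PP(Cl=0)=\begin{cases}0&\text{if }l\in S\setminus\{0\},\\ 1/n&\text{if }l\notin S.\end{cases}
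\end{equation}
\end{proposition}

\begin{proof}
We may assume that $|S|=n$. Otherwise we pass to $V\oplus\F_b^m$, add lines of the second summand to $S$ until it has $n$ elements, and restrict the resulting map to $V$.

It is also enough to construct $C$ on the span of $S$. Indeed, we can then give $C$ independent uniform values on a basis of a complement. This makes $Cl$ uniform for every $l$ outside the span.

We argue by induction on the dimension of the span of $S$, and we take $V$ to be this span. If $\dim V=m$, then $S=V$, and any isomorphism $C$ will do. Otherwise $|V|\geq bn$, and we draw $(v,T)$ from Lemma~\ref{lem:chain} with $j=n$. The cone $T/\gen v$ has $n$ elements and lies in $V/\gen v$, which has smaller dimension. Given $(v,T)$, the induction hypothesis provides a random map on $V/\gen v$ for this cone. Let $C$ be its composition with the quotient map. Then
\[
\PP(Cl=0\mid v,T)=\begin{cases}1&\text{if }l\in\gen v,\\ 0&\text{if }l\in T\setminus\gen v,\\ 1/n&\text{if }l\notin T.\end{cases}
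\]
Since $S$ is a cone and $v\notin S$, we have $S\setminus\{0\}\subseteq T\setminus\gen v$. This gives the first case of \eqref{eq:target}. For $l\notin S$,
\begin{equation}\label{eq:onestep}
n\,\PP(Cl=0)=n\,\PP(l\in\gen v)+1-\PP(l\in T),
\end{equation}
which equals $1$ by \eqref{eq:balance}.
\end{proof}

Together with Lemma~\ref{lem:net}, this proves \eqref{eq:step}. To reach general gains we make $S$ random, using Madow's systematic sampling~\cite{Madow}.

\begin{theorem}\label{thm:general}
Let $n=b^m$, and let $(G_{\bl})_{\bl\neq\bz}$ be nonnegative and constant on lines. Suppose that
\begin{equation}\label{eq:general}
\sum_{\bl\neq\bz}(1-G_{\bl})_++\frac1{b-1}\sum_{\bl\neq\bz}(G_{\bl}-1)_+\leq n-1.
\end{equation}
Then some randomized digital net with $n$ points has the gain coefficients $G_{\bl}$.
\end{theorem}

\begin{proof}
Let $S\subseteq\N^s$ be a cone with $|S|\leq n$. By Proposition~\ref{prop:cone} and Lemma~\ref{lem:net}, some randomized digital net has the gains $1-1_S$. We claim that, for each $u\notin S$, another one has the gains
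\begin{equation}\label{eq:extreme}
1-1_S+(n-|S|)1_{\gen u}.
\end{equation}
Take a finite subspace $V$ that contains $S$ and $u$ and has at least $bn$ elements. Draw $(v,T)$ from Lemma~\ref{lem:chain}. Apply Proposition~\ref{prop:cone} to the cone $T/\gen v$ in $\N^s/\gen v$, which has $|S|$ elements, and compose with the quotient map. As before, the gain is $0$ on $S\setminus\{\bz\}$ and is given by \eqref{eq:onestep} elsewhere. It therefore equals $1$ outside $V$, and it equals \eqref{eq:extreme} on $V\setminus S$ by \eqref{eq:balance}.

It remains to write $G$ as a mixture of these families. Let $G_L$ be the value of $G$ on the line $L$, and let $\alpha$ be the first sum in \eqref{eq:general}. Starting at $0$, place half-open intervals of lengths $(1-G_L)_+\leq1$ end to end, one for each line. Let $\theta$ be uniform on $[0,1)$, and let $S$ consist of $\bz$ and the lines whose interval meets $\theta+\Z$. The total length of the intervals is $\alpha/(b-1)$, which is at most the integer $(n-1)/(b-1)$. Hence
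\[
|S|\leq n,\qquad\PP(\bl\in S)=(1-G_{\bl})_+\quad(\bl\neq\bz),\qquad\E(n-|S|)=n-1-\alpha.
\]
If all $G_{\bl}\leq1$, we use the net with gains $1-1_S$, and these average to $G$.

Otherwise $\alpha<n-1$. Independently of $S$, select the line $L$ with probability $(G_L-1)_+/(n-1-\alpha)$. By \eqref{eq:general}, these probabilities add up to at most $1$. A selected line is disjoint from $S$, and we use \eqref{eq:extreme} with $u\in L$. If no line is selected, we use $1-1_S$. The resulting gain at $\bl$ is $1-(1-G_{\bl})_++(G_{\bl}-1)_+=G_{\bl}$.
\end{proof}

We now have both halves of the main result.

\begin{theorem}\label{thm:main}
Let $b$ be prime, $n=b^m$ and $s\geq1$. Let $G_{\bl}\in[0,1]$, $\bz\neq\bl\in\N^s$, be constant on lines. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_{\bl\neq\bz}(1-G_{\bl})\leq n-1$.
\item[(ii)] There is a randomized digital net with $n$ points such that
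\[
\var(\hat I_n(f))=\frac1n\sum_{\bl\neq\bz}G_{\bl}|\hat f(\bl)|^2\qquad\text{for all }f\in L^2([0,1)^s).
\]
\item[(iii)] Some safe nonadaptive estimator with $n$ nodes has the gain coefficients $G_{\bl}$.
\end{enumerate}
For $b=2$ and $b=3$, the gains of every safe nonadaptive estimator are constant on lines, so in these bases they are always the gains of a randomized digital net.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:general} and Lemma~\ref{lem:net} show that (i) implies (ii). The net in (ii) is safe because $G_{\bl}\leq1$, so (ii) implies (iii). Proposition~\ref{prop:mean} shows that (iii) implies (i). It also gives $G_{-\bl}=G_{\bl}$, since $\wal_{-\bl}=\overline{\wal_{\bl}}$. For $b\leq3$ the only nonzero scalars are $\pm1$, which proves the last statement.
\end{proof}

In terms of the joint pdf, the results read as follows.

\begin{corollary}\label{cor:pdf}
Let $n=b^m$, and let $(c_{\bl})_{\bl\neq\bz}$ be real and constant on lines, with $\sum|c_{\bl}|\leq1$. Then
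\[
1+\sum_{\bl\neq\bz}c_{\bl}\wal_{\bl}(\bx)\overline{\wal_{\bl}(\by)}
\]
is the joint pdf of a sampling scheme with $n$ points if and only if $c_{\bl}\geq-1/(n-1)$ for all $\bl$. Moreover, every safe sampling scheme satisfies $\sum_{\bl\neq\bz}|\hat\psi(\bl)|\leq1$.
\end{corollary}

\begin{proof}
The condition says that $G_{\bl}=1+(n-1)c_{\bl}$ is nonnegative, so it is necessary. It is sufficient by Theorem~\ref{thm:general} and \eqref{eq:pdf}. The last statement is \eqref{eq:budget} divided by $n-1$.
\end{proof}

\section{Decay Conditions and $(t,m,s)$-Nets}\label{sec:decay}

Theorem~\ref{thm:main} turns the search for the best safe estimator into an optimization under the single constraint \eqref{eq:budget}. For a class $F$ of functions, put
\[
R_n(F)=\inf_A\sup_{f\in F}\E|A(f)-I(f)|^2,
\]
where $A$ ranges over the safe nonadaptive estimators with $n$ nodes. Let $(w_{\bl})_{\bl\neq\bz}$ be positive and constant on lines, with only finitely many terms above each positive level. Write $w_{(1)}\geq w_{(2)}\geq\cdots$ for these numbers in decreasing order. The choice $w_{\bl}=x^{|\bl|}$ with $0<x<1/b$ is the decay studied in~\cite{WW}.

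\begin{theorem}\label{thm:minimax}
Let $n=b^m$, and let $w$ be as above.
\begin{enumerate}
\item[(i)] If $w$ is summable and $F=\{f:|\hat f(\bl)|^2\leq w_{\bl}\text{ for all }\bl\neq\bz\}$, then
\[
R_n(F)=\frac1n\sum_{i\geq n}w_{(i)}.
\]
\item[(ii)] If $F=\{f:\sum_{\bl\neq\bz}|\hat f(\bl)|^2/w_{\bl}\leq1\}$, then $R_n(F)=\tau/n$, where $\tau>0$ is the unique solution of
\[
\sum_{\bl\neq\bz}(1-\tau/w_{\bl})_+=n-1.
\]
\end{enumerate}
In both cases a randomized digital net attains the infimum.
\end{theorem}

\begin{proof}
(i) Since $b-1$ divides $n-1$, ties can be broken so that the $n-1$ largest weights occupy whole lines. Formula \eqref{eq:step} for the corresponding cone gives the upper bound.

For the lower bound, apply a safe estimator $A$ to finite sums $\sum\pm\sqrt{w_{\bl}}\wal_{\bl}$ with independent uniform signs. By Proposition~\ref{prop:mean}, $A$ acts linearly on them. So its worst mean squared error is at least $n^{-1}\sum_{\bl\neq\bz} w_{\bl}G_{\bl}$. The numbers $1-G_{\bl}$ lie in $[0,1]$ and add up to at most $n-1$. Hence $\sum w_{\bl}(1-G_{\bl})\leq\sum_{i<n}w_{(i)}$, as required.

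(ii) The sum that defines $\tau$ is continuous in $\tau$, strictly decreasing while it is positive, unbounded as $\tau\to0$, and zero for large $\tau$. So the solution exists and is unique. Theorem~\ref{thm:main} with $G_{\bl}=\min(1,\tau/w_{\bl})$ gives the upper bound. Suppose a safe estimator has worst mean squared error $\tau'/n$. Testing it on $\sqrt{w_{\bl}}\wal_{\bl}$ gives $1-G_{\bl}\geq(1-\tau'/w_{\bl})_+$. Then \eqref{eq:budget} forces $\tau'\geq\tau$.
\end{proof}

The optimization in (ii) also governs randomized linear approximation in Hilbert spaces; compare Novak~\cite{Novak}.

\begin{remark}
Averaging over the net in (i) shows that some fixed map $C$ satisfies
\[
\sum_{\bz\neq\bl\in\ker C}w_{\bl}\leq\frac1n\sum_{i\geq n}w_{(i)}.
\]
The left side is the squared worst-case error of the digital net in the Walsh space with weights $w$. The usual averaging bound~\cite{DP} has the sum over all $i\geq1$ on the right. Its $n-1$ largest terms can thus be dropped at no cost in the constant.
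\end{remark}

Next we ask how much equidistribution is compatible with safety. Recall that $b^m$ points form a $(t,m,s)$-net if every elementary interval of volume $b^{t-m}$ contains exactly $b^t$ of them.

\begin{theorem}\label{thm:nets}
Let $b$ be prime and $0\leq t\leq m$. A safe sampling scheme whose points almost surely form a $(t,m,s)$-net in base $b$ exists if and only if
\begin{equation}\label{eq:gilbert}
\sum_{r=0}^{s-1}\binom{s-1}{r}\binom{m-t}{r}\Big(\frac{b-1}{b}\Big)^r\leq b^t.
\end{equation}
In that case it can be taken to be a randomized digital net.
\end{theorem}

\begin{proof}
The points form a $(t,m,s)$-net exactly when they integrate without error all $\wal_{\bl}$ indexed by the cone $S=\{\bl:|\bl|\leq m-t\}$. By Theorem~\ref{thm:main}, a safe scheme with this property exists if and only if $|S|\leq b^m$.

In one dimension, $\sum_lz^{|l|}=(1-z)/(1-bz)$. Therefore $|S|$ is the coefficient of $z^{m-t}$ in
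\[
\frac{(1-z)^{s-1}}{(1-bz)^s}=\sum_{r=0}^{s-1}\binom{s-1}{r}\frac{(b-1)^rz^r}{(1-bz)^{r+1}}.
\]
This coefficient is $b^{m-t}$ times the left side of \eqref{eq:gilbert}.
\end{proof}

The condition $|S|\leq b^m$ is the analogue for nets of Gilbert's existence bound for codes~\cite{Gilbert}. For safe nets it is thus necessary as well as sufficient. No randomization of $(0,m,s)$-nets that preserves the net property is safe when $s\geq2$. For fixed $b$ and $s$, the least admissible $t$ is $(s-1)\log_bm+O(1)$. For example, in base $2$ there is a safe random $(3,17,2)$-net, but no safe random $(3,18,2)$-net.

Finally, we find the worst-case price of integrating more than $n$ Walsh functions exactly. This is a quantitative form of the bound of Bose and Burton~\cite{BoseBurton}, by which a cone with fewer than $bn$ elements meets some subspace of codimension $m$ only in $0$.

\begin{corollary}\label{cor:beyond}
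Let $n=b^m$, and let $S\subseteq\N^s$ be a cone with $n\leq|S|<bn$. Some randomized digital net with $n$ points is exact for all $\wal_{\bl}$, $\bl\in S$, and satisfies
\[
\sup_{\bl\neq\bz}G_{\bl}\leq\frac{(b-1)n}{bn-|S|}.
\]
If $S$ lies in a subspace with $bn$ elements, then no sampling scheme with $n$ points that is exact on $S$ has a smaller maximal gain.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:cone} to a cone of size $n$ inside $S$. There remain $j=(|S|-n)/(b-1)$ lines of $S$, and the kernel avoids all of them with probability at least $1-j/n>0$. Conditioning on this event gives gains at most $n/(n-j)$, which is the stated bound. If $S\subseteq W$ for a subspace $W$ with $bn$ elements, then Lemma~\ref{lem:trace} gives $\sum_{\bl\in W\setminus S}G_{\bl}\geq(b-1)n$ for every scheme that is exact on $S$. This sum has $bn-|S|$ terms.
\end{proof}

\section{Sampling the Nets}\label{sec:sampling}

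The span of $S$ can have exponentially many elements, so the stationary distribution in Lemma~\ref{lem:chain} cannot always be tabulated. We show that the chain mixes rapidly whenever its state space is large.

\begin{lemma}\label{lem:mixing}
Suppose that the cone $S$ has $n$ elements and spans $V$, and that $N=|V|\geq bn$. Let $Q$ be the matrix \eqref{eq:Q}, and put $k=\lceil n\ln(2N)\rceil$.
\begin{enumerate}
\item[(i)] The stationary distribution $\pi$ is unique, and all its entries are at least $\eta=(bn)^{-n}/N$.
\item[(ii)] If $N\geq64n^3k$, then any two rows of $Q^{2k}$ have total variation distance at most $1-1/(16n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=S+S$, which is a cone with at most $n^2$ elements. Let $P$ be the transition matrix of the walk $v\mapsto av+h$ on $V$, where $a\in\F_b\setminus\{0\}$ and $h\in S$ are independent and uniform.

If $v\notin D$, then $S$ maps injectively to $V/\gen v$. Thus $T_v=S+\gen v$ and $Q(v,\cdot)=P(v,\cdot)$. If $v\in D\setminus S$, then two elements of $S$ have the same image, and at least one line is added in forming $T_v$. In that case the chain \emph{restarts} with probability at least $1/n$, by which we mean that it moves to a uniform element of $V\setminus(S+\gen v)$.

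(i) Every $v$ is a sum of at most $\dim V\leq n-1$ elements of $S$. By subtracting them one at a time, the chain can reach $D\setminus S$ in fewer than $n$ steps, each of probability at least $1/(bn)$. From there it moves to any given state with probability at least $1/(bnN)$. Also $Q(v,v)\geq1/(bn)$ for every state $v$. Hence all entries of $Q^n$ are at least $\eta$, and (i) follows.

(ii) A nontrivial character of $V$ is nontrivial on $j$ lines of $S$, where $1\leq j\leq(n-1)/(b-1)$. Its mean over $S$ is $1-bj/n$, which has absolute value at most $1-1/n$. Given the multipliers $a$, the position of the walk $P$ after $k$ steps is a fixed vector plus a sum of $k$ independent uniform elements of $S$. Since $N(1-1/n)^k\leq1/2$, Fourier inversion gives
\begin{equation}\label{eq:free}
\frac1{2N}\leq P^k(v,v')\leq\frac2N\qquad\text{for all }v,v'\in V.
\end{equation}

Call a measure on $V$ \emph{flat} if it gives mass at most $2/N$ to each point. The matrix $P$ is doubly stochastic, so it preserves flatness. Suppose we run $Q$ for at most $k$ steps from a flat measure on $V\setminus S$, discarding the mass in $D$ before each step. The measure then stays flat, and the total mass discarded is at most
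\[
\varepsilon=\frac{2kn^2}{N}\leq\frac1{32n}.
\]
The law just after a restart is flat, because $N-bn\geq N/2$.

We claim that every row $Q^k(v,\cdot)$ dominates a flat measure $\nu$ of mass at least $1/(4n)$. If the chain avoids $D$ at times $0,\dots,k-1$ with probability at least $1/2$, these paths give such a measure, by \eqref{eq:free}. Otherwise, take the paths that visit $D$ before time $k$, restart directly after the first visit, and do not return to $D$ before time $k$. They give a flat measure of mass at least $(1-\varepsilon)/(2n)$. This proves the claim.

By \eqref{eq:free}, $\nu P^k$ has mass at least $1/(8nN)$ at every point. The measure $\nu Q^k$ dominates $\nu P^k$ minus a measure of mass at most $\varepsilon$. So any two rows of $Q^{2k}$ have common mass at least $1/(8n)-2\varepsilon\geq1/(16n)$.
\end{proof}

Approximate sampling would not preserve the inequality $G_{\bl}\leq1$. We remove the error with a device that we take from G\"obel, Liu, Manurangsi and Pappik~\cite{GLMP}: an exhaustive computation that is carried out only with very small probability.

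\begin{theorem}\label{thm:sampler}
Let $S\subseteq\N^s$ be a cone with at most $n=b^m$ elements, whose coordinates have at most $d$ digits. Using fair random bits, one can sample the first $d$ rows of the generating matrices of a net that satisfies \eqref{eq:step} exactly, in expected time polynomial in $n$, $s$ and $d$. The remaining rows are independent and uniform.
\end{theorem}

\begin{proof}
Follow the proof of Proposition~\ref{prop:cone} in $\F_b^{sd}$, and extend $C$ by independent uniform values on the remaining digit positions. There are fewer than $n$ rounds. Spans and quotients require only linear algebra. The added lines of $T_v$ can be found by rejection, each trial succeeding with probability at least $1/n$. In particular, a step of $Q$ can be simulated in expected polynomial time.

It remains to draw from $\pi$ in each round. We have $N\leq b^n\leq n^n$, so $\ln N$, $k$ and $\ln(1/\eta)$ are bounded by polynomials in $n$. The entries of $Q$ are rational numbers with $O(\log N)$ bits. Hence there is an absolute integer constant $c$ such that $\pi$ and $Q^r$ can be computed exactly in time $(Nr)^c$. If $N<64n^3k$, we compute $\pi$ and sample from it.

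Otherwise put $\delta=N^{-c}$ and $r=2k\lceil16n\ln(1/(\delta\eta))\rceil$, and let $\mu$ be a fixed row of $Q^r$. By Lemma~\ref{lem:mixing}, the total variation distance from $\mu$ to $\pi$ is at most $\delta\eta$, so $\mu\leq(1+\delta)\pi$. Therefore
\[
\pi=\frac1{1+\delta}\,\mu+\frac{\delta}{1+\delta}\,\mu'
\]
for a probability vector $\mu'$. With probability $1/(1+\delta)$, we sample from $\mu$ by simulating $r$ steps of the chain. With the remaining probability, we compute $\mu'$ and sample from it. After enlarging $c$ at the outset to cover this last step, the second branch contributes at most $\delta(Nr)^c=r^c$ to the expected time, which is polynomial in $n$.
\end{proof}

\section{Conclusions and Future Work}

For $n=2^m$, a nonadaptive estimator that never does worse than Monte Carlo can remove a total of at most $n-1$ units of gain from the Walsh functions. We have shown that this is the only restriction: the total may be divided in any way that keeps each gain in $[0,1]$, and randomized digital nets realize every division. In other prime bases the same holds for gains that are constant on lines.

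Several limitations remain. Our lower bounds do not cover algorithms that choose their nodes adaptively. Our upper bounds concern the variance only, and the error can have heavy tails: on a single Walsh function with gain $1$, it has modulus $1$ with probability $1/n$ and is zero otherwise. The running time in Theorem~\ref{thm:sampler} is a polynomial of high degree, so a practical sampler is still needed.

Our nets are also built for one value of $m$ at a time. In one dimension, with the Walsh functions in their natural order, the scrambled van der Corput sequence satisfies \eqref{eq:step} for all $m$ at once. We do not know whether this is possible for every order.

\begin{problem}
Let $b=2$, and let $\bl_0=\bz,\bl_1,\bl_2,\dots$ be an enumeration of $\N^s$. Is there a randomized digital sequence whose first $n=2^m$ points satisfy
\[
\var(\hat I_n(f))=\frac1n\sum_{i\geq n}|\hat f(\bl_i)|^2
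\]
for every $m$ and every $f\in L^2([0,1)^s)$?
\end{problem}

\end{document}
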